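\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Matrix Rationalization with Noisy Data and Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em rationality number} of a preference matrix is the least $k$ such that the matrix is consistent with voters whose preferences are partial orders of width at most $k$. We ask how irrational a rational electorate can appear when its matrix is measured with error. For fixed $k$ and $0<\eps<\frac1{2k}$, changing each entry of a $k$-rationalizable matrix on $n$ candidates by at most $\eps$ gives a worst-case rationality number of $n^{1-(\log\log n)^{-1+o(1)}}$. The same width is required, in the worst case, to explain the exact matrix with a fixed number $m>2k$ of voters. Both thresholds are sharp: for $\eps\ge\frac1{2k}$, or for $2\le m\le 2k$, the answer becomes $\Theta(n/\log n)$.

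These results follow from a Ramsey theorem for the Condorcet paradox. For every fixed quota $\frac12<q<1$, every election has $n^{(\log\log n)^{-1+o(1)}}$ candidates among which there is no cycle of $q$-majorities, and this is best possible up to the $o(1)$ term. With at most $t$ voters and $n$ large in terms of $t$, the optimal exponent is $(\log t)^{-1+o(1)}$.
\end{abstract}

\section{Introduction}

Pairwise comparisons are among the most basic observations of choice. For each pair of candidates $i$ and $j$, we record the proportion $p_{ij}$ of a population that selects $i$ over $j$. A classical question is whether such data could have come from rational voters, each holding a total order. Totschnig, Vasishta and Vetta~\cite{TVV} made this question quantitative. They allow partial orders, and they measure the irrationality of the data by the smallest width that explains it.

\subsection{Imperfect Choice Data}

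Their measure rests on two idealizations. The proportions are known exactly, and the explanation may use any number of voters. In practice proportions are estimated or rounded, and a useful explanation involves only a few types of voter. How much is lost without these idealizations?

Both questions lead to the Condorcet paradox. If a $99\%$ majority is rounded up to unanimity, then no voter in the explanation may oppose it. The same is true if the explanation has fewer than $100$ voters. In either case, a voter can totally order a set of candidates only if the set contains no cycle of $99\%$ majorities. So we need to know how large a cycle-free set an election must contain.

For simple majorities the answer is $\Theta(\log n)$, by the theorems of McGarvey~\cite{McG}, Stearns~\cite{Ste} and Erd\H{o}s and Moser~\cite{EM}. For unanimity it is $n$. We study all the fixed quotas in between. The answer is nearly polynomial for a quota of $51\%$, and it is still not polynomial for a quota of $99\%$.

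\subsection{The Model}

A {\em preference matrix} $M=(p_{ij})$ on the candidates $[n]$ is non-negative, with $p_{ii}=0$ and $p_{ij}+p_{ji}=1$ for $i\ne j$. A {\em voter} is a strict partial order on $[n]$, and its {\em width} is the size of its largest antichain. Given a finite non-empty list of voters, let $s_{ij}$ be the fraction of them for which $i\succ j$. The voters are {\em consistent} with $M$ if
\begin{equation}\label{eq:star}
s_{ij}\ \le\ p_{ij}\qquad\text{for all } i\ne j. \tag{$\ast$}
\end{equation}
These are the constraints of~\cite{TVV}, since the upper bound imposed there on $p_{ij}$ is (\ref{eq:star}) for the pair $(j,i)$. The matrix is {\em $k$-rationalizable} if it is consistent with voters of width at most $k$. The least such $k$ is the {\em rationality number} $\alpha(M)$. We consider two variants.
\begin{itemize}
\item $\alpha^{\eps}(M)$ is the maximum of $\alpha(M')$ over preference matrices $M'$ that differ from $M$ by at most $\eps$ in every entry.
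\item $\alpha_m(M)$ is the least $k$ such that $M$ is consistent with a list of at most $m$ voters of width at most $k$.
\end{itemize}

An {\em election} $E$ is a list of total orders. Its matrix has entries $p_{ij}=s_{ij}$ and is $1$-rationalizable. For $\frac12<q<1$, the {\em $q$-majority graph} of $E$ has an arc from $i$ to $j$ whenever $p_{ij}\ge q$. We write $a_q(E)$ for the largest size of a set of candidates that induces no directed cycle in this graph.

Logarithms are natural unless a base is shown, and throughout
$$L=\log\log n.$$

\subsection{Examples}

\noindent{\tt Example I:} Take $g\ge3$ candidates and $g$ voters, whose orders are the cyclic shifts of $1\succ2\succ\dots\succ g$. Then $p_{i,i+1}=1-\frac1g$, with indices modulo $g$. Rounding these entries to $1$ creates a unanimous cycle, which no total order respects. Thus $\alpha(M)=1$ but $\alpha^{1/g}(M)\ge2$.

\medskip
\noindent{\tt Example II:} An election on a set $V$ has a {\em lexicographic power} on the set of words $V^B$. Each voter compares two words by applying its order to the first letters in which they differ. Take this power of Example I, so $n=g^B$. If a set of words is acyclic for the quota $1-\frac1g$, then each prefix has at most $g-1$ continuations in the set. So the set has size at most $(g-1)^B$. Lemma~\ref{lem:block} below gives $\alpha^{1/g}(M)\ge(\frac g{g-1})^B$, a small power of $n$.

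\medskip
\noindent{\tt Example III:} Let $T$ be a tournament whose acyclic sets have size at most $2\log_2n+1$~\cite{EM}. By McGarvey's theorem~\cite{McG}, there is an election with matrix $(p^*_{ij})$ such that $p^*_{ji}<\frac12$ for every arc $(i,j)$ of $T$. Replace each voter by $k^n$ voters, one for each map $[n]\to[k]$, keeping only the comparisons between candidates with the same image. The new voters have width at most $k$. They are consistent with the matrix $M$ given on each arc $(i,j)$ by
$$p_{ji}=\frac{p^*_{ji}}k<\frac1{2k},\qquad p_{ij}=1-p_{ji}.$$
No consistent voter can oppose an arc of $T$ if these small entries are rounded to zero, or if there are at most $2k$ voters. Every chain is then acyclic in $T$. By Dilworth's theorem, both $\alpha^{1/(2k)}(M)$ and $\alpha_{2k}(M)$ are at least $n/(2\log_2n+1)$.

\subsection{Our Results}

We adapt the notation of~\cite{TVV}. The symbol $\le_\forall$ marks an inequality that holds for every instance on $n$ candidates, and $\le_\exists$ marks one that holds for some such instance. In both cases $n$ is any sufficiently large integer. The positive constants $c$ and $c'$ depend only on the parameters declared fixed.

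Our first main result concerns noisy data.

\begin{theorem}\label{thm:noise}
Fix $k\ge1$ and $0<\eps<\frac1{2k}$. For the class of $k$-rationalizable matrices,
$$n^{1-c'(\log L)^2/L}\ \le_\exists\ \alpha^\eps(M)\ \le_\forall\ n^{1-c/(L\log L)}.$$
If instead $\eps\ge\frac1{2k}$, the maximum of $\alpha^\eps(M)$ over this class is $\Theta(n/\log n)$.
\end{theorem}

Our second concerns the number of voters.

\begin{theorem}\label{thm:voters}
Fix $k\ge1$ and $m>2k$. For the class of $k$-rationalizable matrices,
$$n^{1-c'(\log L)^2/L}\ \le_\exists\ \alpha_m(M)\ \le_\forall\ n^{1-c/(L\log L)}.$$
If instead $2\le m\le2k$, the maximum of $\alpha_m(M)$ over this class is $\Theta(n/\log n)$.
\end{theorem}

The displayed lower bounds are attained by $1$-rationalizable matrices. So an arbitrarily small fixed error can move the rationality number from $1$ to $n^{1-o(1)}$. Both theorems derive from the following statement about ordinary elections.

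\begin{theorem}\label{thm:ramsey}
Fix $\frac12<q<1$. For the class of all elections,
$$n^{c/(L\log L)}\ \le_\forall\ a_q(E)\ \le_\exists\ n^{c'(\log L)^2/L}.$$
For the class of elections with at most $t$ voters, where $t$ is sufficiently large and $n$ is sufficiently large in terms of $t$, the same bounds hold with $\log t$ in place of $L$.
\end{theorem}

Finally, we show that the precision needed to guarantee a subpolynomial rationality number lies between two powers of $\log\log n$.

\begin{theorem}\label{thm:vanish}
Let $\eps=\eps(n)$. The maximum of $\alpha^\eps(M)$ over $1$-rationalizable matrices is $n^{1-o(1)}$ if $\eps\ge L^{-1/5}$, and it is $n^{o(1)}$ if $\eps=o(1/L)$.
\end{theorem}

Section~\ref{sec:prelim} relates the rationality number to acyclic sets. Section~\ref{sec:upper} finds large acyclic sets in every election, and Section~\ref{sec:lower} constructs elections in which all acyclic sets are small. Section~\ref{sec:final} deduces the results on the rationality number.

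\subsection{Literature Review}

Totschnig, Vasishta and Vetta~\cite{TVV} studied integral and half-integral matrices. For an integral matrix they proved that $\alpha(M)$ is the dichromatic number of the associated tournament, and that its maximum is $\Theta(n/\log n)$. They also showed that one voter suffices for such a matrix.

McGarvey~\cite{McG} proved that every tournament is a majority relation. This fails for a fixed supermajority quota~\cite{Mala}: Alon~\cite{Alon} showed that the best margin achievable for all tournaments is $\Theta(1/\sqrt n)$. Bourneuf, Charbit and Thomass\'e~\cite{BCT} showed that a fixed slack in the quota yields dominating sets of bounded size. They also gave clustering theorems for related structures with a gap between two thresholds.

The closest work on acyclic sets concerns simple majorities of an odd number $t$ of voters. Milans, Schreiber and West~\cite{MSW} proved that the guaranteed size lies between $n^{2^{-O(t)}}$ and $n^{O(\log\log t/\log t)}$. Shapira and Yuster~\cite{SY} improved the lower bound to $n^{\Omega(1/t)}$. For any fixed quota above $\frac12$, Theorem~\ref{thm:ramsey} replaces $t$ in this exponent by $\log t\log\log t$.

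For $q$ close to $1$, the $q$-majority graph has no short directed cycles. Seymour's ball-growing method~\cite{Sey} then gives acyclic sets of size $\exp((\log n)^{1-c(q)})$; see~\cite{HHWZ} for recent developments of that method. The second half of Theorem~\ref{thm:vanish} is a direct application of it. Polynomial acyclic sets exist in tournaments of bounded VC-dimension~\cite{NSS}. Harutyunyan and McDiarmid conjectured that they also exist in oriented graphs with no directed triangle (see~\cite{HLNT}). The graphs of Section~\ref{sec:lower}, for $q>\frac23$, do not satisfy that conjectured bound. Our subject is the narrower class of graphs that arise from elections, where we obtain nearly matching bounds on both sides.

The random tree in Section~\ref{sec:upper} was suggested by Schulman's tree codes~\cite{Sch}. Its analysis uses chaining~\cite{Tal} and the standard paraproduct splitting of a bilinear form. Section~\ref{sec:lower} combines lexicographic products, a standard tool for such problems, with concentration of measure in Hamming space.

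\section{Preliminaries}\label{sec:prelim}

By Dilworth's theorem~\cite{Dil}, a voter of width $k$ has a partition into $k$ chains. Deleting the comparisons between different chains preserves (\ref{eq:star}). So, as in~\cite{TVV}, we may assume that each voter is a disjoint union of chains.

\begin{lemma}\label{lem:block}
Let $M$ be the matrix of an election $E$, and let $\frac12<q<1$. If $1-q\le\eps$ then $\alpha^\eps(M)\ge n/a_q(E)$. If $1-q<\frac1m$ then $\alpha_m(M)\ge n/a_q(E)$.
\end{lemma}
\begin{proof}
For the first claim, round $p_{ij}$ to $1$ and $p_{ji}$ to $0$ on every arc $(i,j)$ of the $q$-majority graph. No voter consistent with the new matrix has $j\succ i$. For the second claim, a single voter with $j\succ i$ would give $s_{ji}\ge\frac1m>p_{ji}$. In both cases every chain of every voter is acyclic, so each voter needs at least $n/a_q(E)$ chains.
\end{proof}

For upper bounds we use a weaker kind of chain. A {\em $\beta$-chain} of $M$ is a sequence of distinct candidates such that $p_{ij}\ge\beta$ whenever $i$ precedes $j$. If $\beta>1-q$, a $\beta$-chain of an election is acyclic in its $q$-majority graph.

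\begin{lemma}\label{lem:split}
Suppose the candidates are partitioned into $N$ sets, each a $\beta$-chain of $M$, where $\beta>0$. Then $\alpha(M)\le\lceil1/\beta\rceil N$. If $\beta\ge\frac1m$, then also $\alpha_m(M)\le2mN+2\sqrt{nN}$.
\end{lemma}
\begin{proof}
Create one voter for every labelling of the candidates with $\lceil1/\beta\rceil$ labels. This voter splits each $\beta$-chain according to the labels and keeps the order within each part. A pair in a common $\beta$-chain is compared by at most a $\beta$ fraction of the voters, always in the forward direction. No other pair is compared. So (\ref{eq:star}) holds.

For the second claim, take a $\beta$-chain of size $s$ and a prime $P$ between $\max(m,\sqrt s)$ and twice that number. Place its candidates at distinct points of $\Z_P^2$. For $1\le i\le m$, voter $i$ splits the chain along the $P$ lines of slope $i$. Each pair is compared by at most one voter, so (\ref{eq:star}) holds. Summing $2m+2\sqrt s$ over the chains and applying Cauchy--Schwarz gives the bound.
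\end{proof}

\begin{lemma}\label{lem:all}
Every preference matrix satisfies $\alpha(M)\le\alpha_2(M)=O(n/\log n)$.
\end{lemma}
\begin{proof}
Choose a tournament with $p_{ij}\ge\frac12$ on every arc $(i,j)$. Any tournament on $n$ vertices has a partition into $O(n/\log n)$ acyclic sets~\cite{TVV}. Splitting the large sets, we obtain $N=O(n/\log n)$ acyclic sets of size at most $\lceil\log n\rceil$. These are the chains of the first voter.

Let the $i$th {\em layer} contain the $i$th element of each of these chains that has one. Each layer has a partition into $O(N/\log N)$ acyclic sets. These $O(n/\log n)$ sets are the chains of the second voter. Every comparison follows the tournament, and no pair is compared by both voters. Hence (\ref{eq:star}) holds.
\end{proof}

\section{Large Acyclic Sets in Every Election}\label{sec:upper}

This section is devoted to the following lemma and its consequences.

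\begin{lemma}\label{lem:chain}
For every $0<\eta<\frac12$ there is $c>0$ such that, for all $n\ge2$ and $t\ge16$, every election with $n$ candidates and at most $t$ voters has a $(\frac12-\eta)$-chain of size at least $n^{c/(\log t\log\log t)}$.
\end{lemma}

We will select candidates along the branches of a random binary tree. When two branches separate, we estimate which of their eventual candidates will win. We must then keep this estimate accurate for all pairs of descendants, over about $\log t$ scales. The main point is that the error at each scale can be charged to the squared increment of a bounded martingale. The expected sum of these squares does not grow with the number of scales.

\subsection{Random Refinement}

Give $X=[n]\times[0,1)$ the uniform probability measure. Each voter orders $X$ by the candidate, breaking ties by the second coordinate. A {\em cell} is a finite union of intervals in $X$ with positive measure. Given a voter, any cell can be cut into any number of cells of equal measure that are consecutive in that voter's order. We write $f(Q)$ for the mean of a function $f$ over a cell $Q$. The symbols $\E_\sigma$ and $\PP_\sigma$ refer to a uniformly random voter $\sigma$.

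Fix an integer $r\ge2$. A {\em step} applied to a cell chooses a uniformly random voter, cuts the cell into $r$ consecutive pieces of equal measure, and keeps a uniformly random piece. Suppose $Q'$ arises from $Q$ by $T$ steps. Given the $T$ voters, the $r^T$ equally likely outcomes partition $Q$ into cells of equal measure. This has two consequences:
\begin{itemize}
\item a uniform point of $Q'$ is uniform on $Q$ and independent of the chosen voters;
\item the uniform measures on the successive cells form a martingale.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $Q$ be a cell. For each voter $\sigma$, let $\rho_\sigma:Q\to[R]$ be monotone in the order of $\sigma$, and let $w_\sigma:[R]\to[-1,1]$. Suppose that $\E_\sigma\max_aw_\sigma(a)^2\le W$, and put $f(x)=\E_\sigma w_\sigma(\rho_\sigma(x))$. Let $Q'$ arise from $Q$ by $T$ steps, and let $Q''$ arise from $Q'$ by a fixed number of further steps. Then for $0<\kappa\le\frac16$ and $\theta>0$,
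$$\PP\big\{|f(Q'')-f(Q')|>6\kappa W+\theta\big\}\ \le\ 2\exp\big(-T(\kappa\theta-R/r)\big).$$
\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_T$ be the first $T$ voters chosen. Take $x$ uniform in $Q''$ and $x'$ uniform in $Q'$, and define
$$S(x)=\sum_{i=1}^T\big(f(x)-w_{\sigma_i}(\rho_{\sigma_i}(x))\big).$$
Given $x$, the summands are independent, with mean zero, absolute value at most $2$ and variance at most $W$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm3\kappa S(x)}\le e^{9\kappa^2WT}$. The same holds for $x'$.

Let $Z$ count the steps $i\le T$ for which $\rho_{\sigma_i}$ is not constant on the piece kept at step $i$. At each step, fewer than $R$ of the $r$ pieces have this property. Hence $\E e^{Z}\le e^{2RT/r}$. Both $x$ and $x'$ lie in each of the first $T$ kept pieces, so
$$T\big(f(x)-f(x')\big)=S(x)-S(x')+U\qquad\text{with }|U|\le2Z.$$
H\"older's inequality with three factors, together with $6\kappa\le1$, gives
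$$\E\exp\big(\pm\kappa T(f(x)-f(x'))\big)\ \le\ \exp(6\kappa^2WT+RT/r).$$
By Jensen's inequality, this remains true with $f(Q'')-f(Q')$ in place of $f(x)-f(x')$. Markov's inequality completes the proof.
\end{proof}

\subsection{A Tree of Cells}

We now set the parameters. Put
$$\delta=\frac1{200},\qquad R=\Big\lceil\frac1{\delta\eta}\Big\rceil,\qquad\kappa=\frac{\delta\eta}{48R},\qquad h=\lceil2\log_2t\rceil,\qquad\theta=\frac\eta{8h+4},$$
$$r=\Big\lceil\frac{2R}{\kappa\theta}\Big\rceil,\qquad C=\Big\lceil\frac{20}{\kappa\theta}\Big\rceil,\qquad\ell=\Big\lfloor\frac{\log n}{2C\log r}\Big\rfloor.$$
For fixed $\eta$ we have $C\log r=O(\log t\log\log t)$.

Take a complete binary tree of depth $\ell$, and extend each leaf by a path of length $2^h$. Its {\em branches} are indexed by the words $u\in\{0,1\}^\ell$. The root receives the cell $X$. Every other node receives a cell obtained from that of its parent by $C$ steps, using fresh randomness. Let $Q_d(u)$ be the cell at depth $d$ on branch $u$. Finally, choose a uniform point $x_u$ in the last cell of each branch, independently.

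Consider a branch $u$ and a {\em level} $s\in\{0,\dots,\ell-1\}$. A branch $v$ is {\em opposite} to $u$ if they first differ in bit $s+1$. The following notation depends on the node at depth $s$, whose cell is $Q=Q_s(u)$.

For each voter $\sigma$, cut $Q$ into $R$ consecutive pieces of equal measure, numbered from worst to best. Let $\rho_\sigma(x)$ be the number of the piece containing $x$. Define
$$\Phi(x,y)=\PP_\sigma\{\rho_\sigma(x)>\rho_\sigma(y)\},$$
and extend $\Phi$ bilinearly to signed measures on $Q$. We also use the Hilbert seminorm
$$\|\xi\|^2=R\cdot\E_\sigma\sum_{a=1}^R\xi(\{\rho_\sigma=a\})^2.$$
Every probability measure $\mu$ has $\|\mu\|^2\le R$. For $0\le j\le h$, let $\mu_j^u$ be the uniform probability measure on $Q_{s+2^j}(u)$. Put $\xi_0^u=\mu_0^u$, and $\xi_j^u=\mu_j^u-\mu_{j-1}^u$ for $j\ge1$.

We say that level $s$ is {\em good} for $u$ if the following four conditions hold, and {\em bad} otherwise.
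\begin{enumerate}
\item[(a)] $\Phi(\mu_0^u,\mu_0^v)+\Phi(\mu_0^v,\mu_0^u)\ge1-\eta$, where $v$ is opposite to $u$. (All such $v$ have the same $\mu_0^v$.)
\item[(b)] Every $\rho_\sigma$ is constant on $Q_{s+2^h}(u)$.
\item[(c)] $\sum_{j=0}^h\|\xi_j^u\|^2\le R/\delta$.
\item[(d)] For every opposite $v$, every $0\le j<h$ and every $i\in\{j,j+1\}$,
$$\max\big\{|\Phi(\xi_i^v,\mu_h^u-\mu_j^u)|,\ |\Phi(\mu_h^u-\mu_j^u,\xi_i^v)|\big\}\ \le\ 6\kappa\|\xi_i^v\|^2+\theta.$$
\end{enumerate}

\begin{lemma}\label{lem:good}
For each $u$ and $s$, level $s$ is bad for $u$ with probability at most $\frac1{50}$.
\end{lemma}
\begin{proof}
Condition on $Q$. We show that each condition fails with probability at most $\delta$.

The measures $\mu_0^u$ and $\mu_0^v$ are independent, and each has the uniform measure on $Q$ as its mean. So the non-negative quantity $1-\Phi(\mu_0^u,\mu_0^v)-\Phi(\mu_0^v,\mu_0^u)$ has mean $1/R\le\delta\eta$. Markov's inequality deals with (a).

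Fix a voter $\sigma$. Each step chooses $\sigma$ and keeps a piece on which $\rho_\sigma$ is constant with conditional probability at least $(1-R/r)/t\ge1/(2t)$. There are $C2^h\ge Ct^2$ steps. So (b) fails with probability at most $te^{-Ct/2}\le\delta$.

Martingale increments are orthogonal, so $\E\sum_j\|\xi_j^u\|^2=\E\|\mu_h^u\|^2\le R$. Markov's inequality deals with (c).

For (d), condition also on all cells of the opposite branches. This does not change the distribution of the cells of $u$ below $Q$. For $\xi=\xi_i^v$, the functions $\Phi(\xi,\cdot)$ and $\Phi(\cdot,\xi)$ have the form required by Lemma~\ref{lem:conc}, with
$$w_\sigma(a)=\xi(\{\rho_\sigma>a\})\qquad\text{and}\qquad w_\sigma(a)=\xi(\{\rho_\sigma<a\}),$$
respectively. By Cauchy--Schwarz we may take $W=\|\xi\|^2$. Here $T=C2^j$ and $\kappa\theta-R/r\ge\kappa\theta/2$. So each of the two bounds fails with probability at most $2e^{-10\cdot2^j}$.

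As $v$ varies, $\xi_i^v$ takes at most $2^{2^i-1}$ values. For a given $j$, there are therefore at most $4^{2^j}$ measures to consider. The total failure probability is at most $\sum_{j\ge0}4(4e^{-10})^{2^j}<\delta$.
\end{proof}

At each branching node, order the two children so that their measures $\mu$ (first) and $\mu'$ (second) satisfy $\Phi(\mu,\mu')\ge\Phi(\mu',\mu)$. This induces a total order on the branches.

\begin{lemma}\label{lem:pair}
Suppose $u$ precedes $v$, and they are opposite at a level that is good for both. Then $\Phi(x_u,x_v)\ge\frac12-\eta$.
\end{lemma}
\begin{proof}
By (b), $\Phi(x_u,x_v)=\Phi(\mu_h^u,\mu_h^v)=\sum_{i,j}\Phi(\xi_i^u,\xi_j^v)$. Separate the term $(0,0)$, and group the other terms according to whether $i\le j$ or $i>j$. This gives
\begin{align*}
\Phi(x_u,x_v)-\Phi(\mu_0^u,\mu_0^v)
&=\Phi(\xi_0^u,\mu_h^v-\mu_0^v)+\sum_{i=1}^h\Phi(\xi_i^u,\mu_h^v-\mu_{i-1}^v)\\
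&\qquad+\sum_{j=0}^{h-1}\Phi(\mu_h^u-\mu_j^u,\xi_j^v).
\end{align*}
Each of the $2h+1$ terms on the right is bounded by condition (d), for $v$ or for $u$. By (c), their sum has absolute value at most
$$6\kappa\sum_{j=0}^h\big(\|\xi_j^u\|^2+\|\xi_j^v\|^2\big)+(2h+1)\theta\ \le\ \frac{12\kappa R}\delta+\frac\eta4\ =\ \frac\eta2.$$
By (a) and the choice of order, $\Phi(\mu_0^u,\mu_0^v)\ge\frac12-\frac\eta2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If $\ell<11$, then $\log n<22C\log r$. For small enough $c$, two candidates in majority order then suffice. So assume $\ell\ge11$.

By Lemma~\ref{lem:good}, a given branch has more than $\ell/10$ bad levels with probability at most $\frac15$. So the probability that more than half of the branches do is at most $\frac25$.

Next, take two distinct branches and condition on the cell at which they separate. Their points are independent and uniform in this cell, which has measure at least $r^{-C\ell}$. So they belong to the same candidate with probability at most $r^{C\ell}/n$. Since $4^\ell\le r^{C\ell}\le\sqrt n$, the probability that this happens for some pair is at most $\frac12$.

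Thus there is an outcome in which all branches give distinct candidates, and at least $2^{\ell-1}$ branches have at most $\ell/10$ bad levels. For each such branch $u$, record its set of bad levels and the bit $u_{s+1}$ at each bad level $s$. The number of possible records is at most
$$\sum_{i\le\ell/10}\binom\ell i2^i\ \le\ 2^{0.57\ell}.$$
So at least $2^{0.43\ell-1}\ge2^{\ell/3}$ branches have the same record. Any two of them separate at a level that is good for both.

If $\rho_\sigma(x_u)>\rho_\sigma(x_v)$, then $\sigma$ prefers the candidate of $x_u$ to that of $x_v$. By Lemma~\ref{lem:pair}, these branches give a $(\frac12-\eta)$-chain. Its size is at least $2^{\ell/3}=n^{\Omega(1/(C\log r))}$, as required.
\end{proof}

\subsection{Arbitrary Electorates of Bounded Width}

We now remove the bound on the number of voters, and we allow partial orders.

\begin{lemma}\label{lem:general}
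Fix $k\ge1$ and $0<\beta<\frac1{2k}$. There is $c>0$ such that, for large $n$, every $k$-rationalizable matrix has a $\beta$-chain of size at least $n^{c/(L\log L)}$. Moreover, its candidates have a partition into at most $n^{1-c/(L\log L)}$ such chains.
\end{lemma}
\begin{proof}
First take any election and fix $0<\eta<\frac12$. Sample $t=\lceil8\eta^{-2}\log n\rceil$ voters independently. By Hoeffding's inequality and a union bound, some sample approximates every entry to within $\eta/2$. Apply Lemma~\ref{lem:chain} to the sample with parameter $\eta/2$. This gives a $(\frac12-\eta)$-chain of the original election of size $n^{\Omega(1/(L\log L))}$.

Now let $M$ be consistent with voters that are disjoint unions of at most $k$ chains. Put $\eta=\frac12(\frac1{2k}-\beta)$ and $N=\lceil1/\eta\rceil\ge k$. Let $\tau_{ij}=s_{ij}+s_{ji}$ be the fraction of voters that compare $i$ with $j$.

Among any $N$ candidates, each voter compares at least $\frac N2(\frac Nk-1)$ pairs. So some pair among them has $\tau_{ij}\ge\frac1k-\frac1N$. Hence the graph of pairs with $\tau_{ij}<\frac1k-\eta$ has no clique of size $N$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers~\cite{ES}, it has an independent set $I$ of size at least $n^{1/N}$, for large $n$.

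Replace each voter by two total orders. The first concatenates its chains in some order. The second concatenates them in the opposite order, keeping each chain intact. The resulting election has entries $s_{ij}+\frac12(1-\tau_{ij})$. By the first paragraph, it has a $(\frac12-\eta)$-chain within $I$ of size $n^{\Omega(1/(L\log L))}$. Whenever $i$ precedes $j$ in this chain,
$$p_{ij}\ \ge\ s_{ij}\ \ge\ \frac{\tau_{ij}}2-\eta\ \ge\ \frac1{2k}-\frac{3\eta}2\ \ge\ \beta.$$

For the partition into $\beta$-chains, remove chains in this way while at least $\sqrt n$ candidates remain, and then use singletons. Decreasing $c$ gives both claims.
\end{proof}

\section{Elections with Only Small Acyclic Sets}\label{sec:lower}

We now show that the bounds of Section~\ref{sec:upper} are nearly tight.

\begin{lemma}\label{lem:construct}
Let $g\ge13$, $K\ge g^2$ and $N_0\ge g^K$ be integers. There is an election $E$ with $n=N_0^{K^{2K}}$ candidates and at most $12K^2\log n$ voters such that
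$$a_{1-6/g}(E)\ \le\ n^{50g^4(\log g)(\log K)/K}.$$
\end{lemma}

The election has $K$ groups of voters of equal weight. We build it in $K$ rounds, each of which takes a lexicographic power and adds a group of random voters. An acyclic set must rely on many groups to break each potential cycle. A large set can rely on the new group only if it is very atypical for the random orders. Such sets will exist only among those with long descriptions, and these use their tree of prefixes inefficiently. The resulting losses accumulate over the rounds.

\subsection{One Random Group}

Throughout this section,
$$B=K^2,\qquad F=\lceil gK\log K\rceil,\qquad f=\frac FB,\qquad\gamma=\frac1{2g^2},\qquad\Lambda=\frac{6\log g}\gamma.$$
Note that $g\log K/K\le f\le2g\log K/K\le1$. Given an alphabet $V$ of size $N\ge g^K$, let $d$ be the power of two in the interval $[3F\log N/\gamma,\,6F\log N/\gamma)$. Then
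\begin{equation}\label{eq:d}
B+1\ \le\ N\ \le\ N^{3F}\ \le\ e^{\gamma d}\ <\ g^d\ \le\ N^{\Lambda F}.
\end{equation}
Identify $\Z_g$ with $\{0,\dots,g-1\}$. Call $Y\subseteq\Z_g^d$ {\em large} if $|Y|\ge e^{-\gamma d}g^d$.

\begin{lemma}\label{lem:large}
If $Y_1,\dots,Y_g$ are large, there are points $y^i\in Y_i$ such that, for each $i$ modulo $g$, the point $y^i$ is strictly smaller than $y^{i+1}$ in all but at most $4d/g$ coordinates.
\end{lemma}
\begin{proof}
We use the bounded differences inequality~\cite{McD}. If a function of $d$ independent coordinates changes by at most $1$ when one coordinate changes, then it deviates from its mean by at least $a$, in a given direction, with probability at most $e^{-2a^2/d}$.

Take $z$ uniform in $\Z_g^d$, and let $z^i=z+(i,\dots,i)$. Let $\Delta_i$ be the Hamming distance from $z^i$ to $Y_i$. As $\PP\{\Delta_i=0\}\ge e^{-\gamma d}$, the inequality gives $\E\Delta_i\le d/(2g)$. Applying it again gives $\PP\{\Delta_i>d/g\}\le e^{-\gamma d}$. Likewise, $z^i$ has more than $2d/g$ coordinates equal to $g-1$ with probability at most $e^{-\gamma d}$.

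Since $2ge^{-\gamma d}<1$, some $z$ avoids all of these events. Let $y^i$ be a nearest point of $Y_i$ to $z^i$. The point $z^i$ is smaller than $z^{i+1}$ in all but at most $2d/g$ coordinates. Passing to $y^i$ and $y^{i+1}$ affects at most $2d/g$ more.
\end{proof}

View a set $S\subseteq V^B$ as the tree of its prefixes. The words are the leaves, at height $0$, and the root has height $B$. Call $S$ {\em compressible} if this tree has at most $(F+3)|S|$ non-root nodes.

\begin{lemma}\label{lem:hash}
There is a map $\varphi:V^B\to\Z_g^d$ such that $\varphi(S)$ is large for every compressible set $S$ with $|S|\ge g^d$.
\end{lemma}
\begin{proof}
List a compressible set of size $s$ in lexicographic order. Write the first word in full. For each later word, write only the letters after its longest common prefix with the previous word. Follow each word by a separator. This string determines the set, and it contains one letter for each non-root node. Padding with separators, we see that there are at most $(N+1)^{(F+4)s}$ compressible sets of size $s$.

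Choose $\varphi$ uniformly at random, and let $s\ge g^d$. By a union bound over the subsets of $\Z_g^d$, the image of a given set of size $s$ fails to be large with probability at most
$$2^{g^d}e^{-\gamma ds}\ \le\ (2N^{-3F})^s.$$
Since $2(N+1)^{F+4}N^{-3F}\le\frac14$, the total failure probability is at most $\sum_{s\ge1}4^{-s}<1$.
\end{proof}

\subsection{The Recursive Construction}

Start with a set $V_0$ of $N_0$ candidates and no voters. For $1\le j\le K$, let $V_j=V_{j-1}^B$, and extend the voters of the first $j-1$ groups lexicographically. Apply Lemma~\ref{lem:hash} with $V=V_{j-1}$. Group $j$ has one voter for each coordinate of $\varphi$. This voter prefers words with a smaller value in that coordinate, and it breaks ties arbitrarily.

Let $(v_1,\dots,v_g)$ be a sequence of distinct candidates. A group {\em supports} the sequence if, for each $i$ modulo $g$, at most a $\frac4g$ fraction of its voters prefer $v_{i+1}$ to $v_i$. Otherwise the group {\em breaks} it. A set $S\subseteq V_j$ is {\em $b$-safe} if every sequence of $g$ distinct elements of $S$ is broken by at least $b$ of the first $j$ groups.

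\begin{lemma}\label{lem:safe}
Let $\omega=2g\Lambda f$. For $0\le j\le K$ and every integer $b$, each $b$-safe subset of $V_j$ has size at most $|V_j|^{\psi_j(b)}$, where
$$\psi_j(b)=\omega+\frac{2j}B+\exp\Big(-f\Big(b-\frac jg\Big)\Big).$$
\end{lemma}
\begin{proof}
We use induction on $j$. Let $j=0$. If $b\le0$ then $\psi_0(b)\ge1$. If $b\ge1$, a $b$-safe set has fewer than $g$ elements, and $g\le N_0^{1/K}\le N_0^\omega$.

Now let $j\ge1$, and let $S\subseteq V_j$ be non-empty and $b$-safe. Write $N=|V_{j-1}|$, $x=\psi_{j-1}(b-1)$ and $y=\psi_{j-1}(b)$. Then $\omega\le y\le x$ and $N^x\ge2$. Call a node in the tree of $S$ {\em rich} if the words of $S$ below it have a large image under $\varphi$, and {\em poor} otherwise. Ancestors of rich nodes are rich, and leaves are poor by (\ref{eq:d}). We make three observations.

First, {\em each node has at most $N^x$ children.} Take $g$ distinct children and a word of $S$ below each. The old voters order these words exactly as they order the last letters of the children. At least $b-1$ old groups break the sequence of words. So the last letters of the children form a $(b-1)$-safe subset of $V_{j-1}$.

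Second, {\em each node has at most $N^y$ rich children.} If the $g$ children are rich, Lemma~\ref{lem:large} lets us choose the words so that the new group supports the sequence. Then at least $b$ old groups break it. So the last letters of the rich children form a $b$-safe set.

Third, {\em a poor node of height $\ell$ has fewer than $\max\{g^d,N^{x(\ell-F)}\}$ words below it.} Suppose the set $S'$ of these words is at least this large. Its tree has at most $F|S'|$ nodes of height less than $F$. By the first observation, it has at most $2N^{x(\ell-F)}\le2|S'|$ nodes with height between $F$ and $\ell$. It has at most $B\le|S'|$ nodes of height greater than $\ell$. So $S'$ is compressible, and the node is rich by Lemma~\ref{lem:hash}. This is a contradiction.

Partition the words of $S$ according to the highest poor node on their path from the root. By the second observation, at most $N^{1+y(B-\ell)}$ of these nodes have height $\ell$. By the first and third observations and (\ref{eq:d}), the number of words below each is at most
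$$\max\big\{N^{x(\ell-F)},\ N^{\min(x\ell,\,\Lambda F)}\big\}.$$
The two alternatives satisfy
\begin{align*}
y(B-\ell)+x(\ell-F)&\le x(B-F),\\
y(B-\ell)+\min(x\ell,\Lambda F)&\le yB+(x-y)\frac{\Lambda F}x\ \le\ yB+(x-y)\frac B{2g},
\end{align*}
where the last step uses $x\ge\omega$. Summing over the $B+1\le N$ heights gives
$$\frac{\log|S|}{\log|V_j|}\ \le\ \frac2B+\max\Big\{(1-f)x,\ y+\frac{x-y}{2g}\Big\}.$$

Put $\omega'=\omega+2(j-1)/B$ and $z=\exp(-f(b-(j-1)/g))$. Then $y=\omega'+z$ and $x=\omega'+e^fz$. The first term of the maximum is at most $\omega'+z$. As $e^f-1\le2f$, the second is at most $\omega'+z(1+f/g)$. Hence the right-hand side is at most $2/B+\omega'+ze^{f/g}=\psi_j(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
The candidate set is $V_K$, which has size $n$. The group sizes are non-decreasing powers of two. So we may duplicate voters uniformly within each group until all groups are as large as the last. The number of voters is then at most $12g^2KF\log|V_{K-1}|\le12K^2\log n$.

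Suppose a sequence is broken by fewer than $2K/g$ groups. Then each of its consecutive pairs is opposed by less than a $\frac2g+\frac4g$ fraction of all voters. So it is a cycle of the $(1-\frac6g)$-majority graph. Consequently, every acyclic set is $b$-safe for $b=\lceil2K/g\rceil$. Now apply Lemma~\ref{lem:safe}, noting that
$$\psi_K(b)\ \le\ \omega+\frac2K+e^{-fK/g}\ \le\ \frac{48g^4\log g\log K}K+\frac3K\ \le\ \frac{50g^4\log g\log K}K.$$
\end{proof}

\begin{corollary}\label{cor:alln}
There is an absolute constant $c_0$ such that, for all large $n$ and all integers $13\le g\le L^{1/4}$, some election on $n$ candidates satisfies
$$a_{1-6/g}(E)\ \le\ n^{c_0g^4(\log g)(\log L)^2/L}.$$
\end{corollary}
\begin{proof}
Take $K=\lfloor L/(3\log L)\rfloor$. For large $n$ we have $K\ge g^2$ and $K^{2K+1}\log g\le\log n$. So $N_0=\lceil n^{1/K^{2K}}\rceil$ is at least $g^K$. Lemma~\ref{lem:construct} gives an election with between $n$ and $n^2$ candidates. Keep any $n$ of them.
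\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Choose $1-q<\beta<\frac12$. The two lower bounds follow from Lemma~\ref{lem:general} with $k=1$, and from Lemma~\ref{lem:chain} with $\eta=\frac12-\beta$.

For the upper bounds, fix $g\ge13$ with $1-\frac6g\ge q$, so that $a_q(E)\le a_{1-6/g}(E)$. Corollary~\ref{cor:alln} gives the bound for unrestricted elections.

For at most $t$ voters, use Lemma~\ref{lem:construct} with $K=\lfloor\log t/(3\log\log t)\rfloor$ and $N_0=g^K$. For large $t$ there are at most $12K^{2K+3}\log g\le t$ voters. Let $N$ be the number of candidates and $a$ the largest size of an acyclic set. Then $\log a/\log N=O((\log\log t)^2/\log t)$. In the $s$th lexicographic power, each node in the tree of an acyclic set has at most $a$ children. So the set has size at most $a^s$. Given $n\ge N$, choose $s$ with $n\le N^s\le n^2$, and keep any $n$ candidates.
\end{proof}

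\section{Bounds on the Rationality Number}\label{sec:final}

\subsection{A Fixed Error or a Fixed Number of Voters}

\begin{proof}[Proof of Theorems~\ref{thm:noise} and~\ref{thm:voters}]
The displayed lower bounds follow from Lemma~\ref{lem:block} and Theorem~\ref{thm:ramsey}, with $q$ sufficiently close to $1$.

Let $M$ be $k$-rationalizable. If $\eps<\frac1{2k}$, fix $\beta$ with $\eps<\beta<\frac1{2k}$. Lemma~\ref{lem:general} partitions the candidates into $N\le n^{1-c/(L\log L)}$ sets that are $\beta$-chains of $M$. They are $(\beta-\eps)$-chains of every matrix within $\eps$ of $M$. So Lemma~\ref{lem:split} gives $\alpha^\eps(M)=O(N)$. If $m>2k$, take $\beta=\frac1m$ instead. Then Lemma~\ref{lem:split} gives $\alpha_m(M)=O(\sqrt{nN})$. Decreasing $c$ yields both displayed upper bounds.

For $\eps\ge\frac1{2k}$ and for $2\le m\le2k$, the upper bound is Lemma~\ref{lem:all} and the lower bound is Example III.
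\end{proof}

In particular, suppose a $1$-rationalizable matrix is rounded to a nearest half-integral preference matrix. No entry moves by more than $\frac14$, and every $\frac45$-majority becomes unanimous. By the same proof, the worst-case rationality number after rounding is $n^{1-(\log\log n)^{-1+o(1)}}$.

\subsection{A Vanishing Error}

\begin{proof}[Proof of Theorem~\ref{thm:vanish}]
If $\eps\ge L^{-1/5}$, apply Corollary~\ref{cor:alln} with $g=\lceil6L^{1/5}\rceil$. The exponent there is $O(L^{-1/5}(\log L)^3)=o(1)$. Lemma~\ref{lem:block} now gives the first claim.

Suppose $\eps=o(1/L)$, and let $M$ be $1$-rationalizable. Choose an integer $r\le\log n$ with $4r\eps\le1$ and $r/L\to\infty$. Let $D$ have an arc $(i,j)$ whenever $p_{ij}>1-\frac1{2r}$. Every total order opposes some arc of any cycle, so $D$ has no cycle of length at most $2r$.

Put $\lambda=(4\log n)^{-1/r}=1-o(1)$. Following Seymour~\cite{Sey}, we show by induction that any $N\le n$ vertices contain an acyclic set of size at least $N^\lambda$. This is clear for $N=1$. Otherwise, pick a vertex. In the induced graph, its out-ball and in-ball of radius $r$ meet only in that vertex. So one of them has at most $3N/4$ vertices.

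Let $x_iN$ be the size of the ball of radius $i$ in that direction. Then $\log(1/x_0)\le\log n$ and $\log(1/x_r)\ge\frac14$. Hence $x_{i+1}\le x_i^\lambda$ for some $i<r$. All arcs between the ball of radius $i$ and the complement of the ball of radius $i+1$ point the same way. Applying induction to these two sets gives an acyclic set of size at least
$$N^\lambda\big(x_i^\lambda+(1-x_{i+1})^\lambda\big)\ \ge\ N^\lambda.$$

Removing acyclic sets repeatedly partitions the candidates into at most $1+n^{1-\lambda}\log n=n^{o(1)}$ sets. In topological order, each is a $\frac1{2r}$-chain of $M$. It is therefore a $\frac1{4r}$-chain of every matrix within $\eps$ of $M$. Lemma~\ref{lem:split} gives $\alpha^\eps(M)\le4r\cdot n^{o(1)}=n^{o(1)}$.
\end{proof}

Two gaps remain. The exponents in Theorem~\ref{thm:ramsey} differ by a factor of order $(\log\log\log n)^3$, and Theorem~\ref{thm:vanish} leaves open the errors between $L^{-1}$ and $L^{-1/5}$.

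\end{document}
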